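# Inapproximability of Training-Time Attacks against $k$-Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who inserts points into the training set of a $k$-nearest neighbor ($k$NN) classifier tries to change the predictions on as many of $n$ targets as possible. Vartanian, Rosenbaum and Alfeld proved that computing the optimal attack is NP-hard, and asked whether the best one-point attack can be approximated within a constant factor. We show that it cannot, for any $\ell_p$ norm with $1\le p<\infty$, unless P = NP. For $p\ne2$, approximation within $n^{1-\varepsilon}$ is NP-hard, and this exponent is optimal. For $p=2$, approximation within every constant is NP-hard, and approximation within $(\log n)^{1-\varepsilon}$ is hard unless NP has quasi-polynomial-time algorithms. The reductions are deterministic and apply to every fixed odd $k$ and every fixed budget. They give the same bounds for finding a ball of prescribed radius that contains the most input points.

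## 1 Introduction

A nearest-neighbor classifier predicts directly from its training data, so one planted example can change many predictions. Vartanian et al. (2022) formalized the problem of planting such examples optimally. They proved it NP-hard for every $\ell_p$ norm with $1<p<\infty$, even for $k=1$ and a single inserted point.

That theorem concerns exact optimization. Its reduction maps a graph $(V,E)$ with independence number $\alpha$ to an instance with optimum $|V||E|+\alpha$, so the relative gap tends to zero. The same paper shows that a good one-point attack, applied greedily, gives a good attack for larger budgets. Its first open problem asks for a polynomial-time constant-factor approximation to the one-point attack.

We answer this question negatively. With $n$ denoting the number of targets, our contributions are:

1. For every $p\in[1,\infty)$ other than $2$, it is NP-hard to approximate the optimal attack within $n^{1-\varepsilon}$, even in dimension at most $n^\varepsilon$. A factor of $n$ is trivial, so the exponent is optimal.
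2. For the Euclidean norm, it is NP-hard to approximate the optimal attack within any constant. The factor becomes $(\log n)^{1-\varepsilon}$ under quasi-polynomial reductions. We do not know whether this bound is tight.
3. Both results hold for the densest ball problem, in which all influencing regions have the same radius. To our knowledge, earlier NP-hardness results for the Euclidean problem did not pass the factor $2$.

Section 2 gives the model and its geometric form. Section 3 states the theorems and describes the two reductions. Section 4 discusses earlier work and the origins of our tools, and Section 5 lists open problems. Complete proofs are in Appendix A.

## 2 Problem Setup

We use the model of Vartanian et al. (2022). Throughout, $p\in[1,\infty)$, an odd integer $k\ge1$ and a budget $b\ge1$ are fixed.

### 2.1 Learner Model

The training set $\mathcal D$ is a finite multiset of points in $\mathbb Q^d$, each labeled $y^+$ or $y^-$. A query receives the majority label of its $k$ nearest training points in the $\ell_p$ norm. Our results hold for every rule for breaking ties in distance.

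### 2.2 Threat Model

The attacker knows $\mathcal D$ and has a target pool $\mathcal T\subset\mathbb Q^d$ of $n$ points. An *attack* inserts at most $b$ points labeled $y^+$. Its *score* is the number of targets then classified as $y^+$. The problem ATK-KNN asks for the maximum score, $\mathrm{OPT}$. To approximate within $\rho$ is to output a number in $[\mathrm{OPT}/\rho,\mathrm{OPT}]$.

If any attack wins a given target, then so does placing all $b$ points on that target. Trying each target in turn therefore approximates within $n$.

### 2.3 Geometric View

A one-point attack wins a target when it falls in a certain ball around that target, called its influencing region. This leads to MAX-INT, the problem of finding a point in the largest number of given balls.

We need only balls of equal radius. A family $\mathcal B$ is specified by distinct rational centers $c_1,\dots,c_n$ and a nonzero rational vector $w$. The common radius is $r=\|w\|_p$; specifying it by a vector keeps the input rational for every $p$. Put

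$$
\operatorname{depth}^\circ(\mathcal B)=\max_x\#\{i:\|x-c_i\|_p<r\},\qquad
\operatorname{depth}(\mathcal B)=\max_x\#\{i:\|x-c_i\|_p\le r\}.
$$

Equivalently, $\operatorname{depth}(\mathcal B)$ is the largest number of centers in one ball of radius $r$. Every such family arises from a training set.

**Lemma 1.** *From $\mathcal B$ one can construct in polynomial time an instance of ATK-KNN with $n$ targets, in dimension $\dim c_1+\dim w$, such that some one-point attack has score at least $\operatorname{depth}^\circ(\mathcal B)$, and $\mathrm{OPT}\le b\cdot\operatorname{depth}(\mathcal B)$.*

## 3 Proof of Hardness

Our main results are the following.

**Theorem 1.** *Let $p\ne2$ and $\varepsilon>0$. It is NP-hard to distinguish instances of ATK-KNN in which one inserted point has score at least $n^{1-\varepsilon}$ from instances with $\mathrm{OPT}\le n^\varepsilon$, even when $d\le n^\varepsilon$. Consequently, ATK-KNN is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$.*

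**Theorem 2.** *Let $p=2$. ATK-KNN is NP-hard to approximate within any constant factor. For every $\varepsilon>0$, it has no polynomial-time approximation within $(\log n)^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$.*

Both follow, through Lemma 1, from reductions to MAX-INT. Write $\alpha(G)$ for the independence number of a graph $G$.

**Theorem 3.** *Let $p\neq2$. There is a constant $C=C(p)$ such that the following holds for each fixed integer $t\ge1$. A graph $G$ on $N\ge\max(t,3)$ vertices can be mapped in polynomial time to a family $\mathcal B$ of $N^t$ balls with $\dim c_1+\dim w\le N^C$ and*

$$
\alpha(G)^t\le\operatorname{depth}^\circ(\mathcal B)\le\operatorname{depth}(\mathcal B)\le\alpha(G)^t+N^C .
$$

**Theorem 4.** *A 3-CNF formula of size $N$ and an integer $t\ge600$ can be mapped in time $\operatorname{poly}(N,n)$ to a family $\mathcal B$ of $n$ Euclidean balls, with $\log n=O(t^{t+3}\log N)$, such that:*

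- *if the formula is satisfiable, then $\operatorname{depth}^\circ(\mathcal B)\ge2^{-19t}n$;*
- *otherwise, $\operatorname{depth}(\mathcal B)\le2^{12t}t^{-t}n$.*

We use two published hardness results.

- **Independent set** (Håstad, 1999; Zuckerman, 2007). For every $\delta>0$, it is NP-hard to distinguish $N$-vertex graphs with $\alpha(G)\ge N^{1-\delta}$ from those with $\alpha(G)\le N^\delta$.
- **The PCP theorem** (Arora et al., 1998). There are a constant $\gamma_0>0$ and a polynomial-time map on 3-CNF formulas with the following property. Satisfiable formulas stay satisfiable, and unsatisfiable ones go to formulas in which every assignment violates at least a $\gamma_0$ fraction of the clauses.

### 3.1 Non-Euclidean Norms

Each ball will stand for a partial assignment. It should constrain the assigned coordinates tightly and the others loosely. When $p\ne2$, the curvature of $y\mapsto|y-c|^p$ depends on the distance to $c$, so we can change the weight of a coordinate by moving its center far away. This also creates a large linear term. We cancel that term by repeating the coordinate with pseudorandom signs.

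**Partial assignments.** Let $G$ have vertex set $[N]$. A *slot* is a pair $s=(i,e)$, where $i\in[t]$ and $e$ is a two-element subset of $[N]$. There are $Q=t\binom N2$ slots. A tuple $v\in[N]^t$ *owns* the slot $(i,e)$ if $v_i\in e$, so each tuple owns $Q_0=t(N-1)$ slots. Define

$$
a_v(i,e)=\begin{cases}
0&\text{if }v_i\notin e,\\
-1&\text{if $e$ is an edge of $G$ and }v_i=\min e,\\
+1&\text{otherwise.}
\end{cases}
$$

A tuple $v$ *agrees* with a pattern $a\in\{\pm1\}^Q$ if $a_v=a$ on every slot that $v$ owns.

**Signs.** Put

$$
M=1+(4Q)^{\lceil 1/|p-2|\rceil},\qquad B=(4M)^{\lceil p\rceil},
$$

and let $q=2^\beta$ be the least power of two that is at least $32tB^2Q^2$. Embed $[N]$ in $\mathbb F_q\cong\mathbb F_2^\beta$, and let $g_v(\xi)=\sum_i v_i\xi^{i-1}$. On the set $\Lambda=\{\pm1\}\times\mathbb F_q\times\mathbb F_2^\beta$, define

$$
h_v(\epsilon,\xi,\mu)=\epsilon\,(-1)^{\mu\cdot g_v(\xi)} .
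$$

Under the uniform measure on $\Lambda$, for $v\ne v'$,

$$
\mathbb E\,h_v=0,\qquad 0\le\mathbb E\,h_vh_{v'}=\Pr_\xi[g_v(\xi)=g_{v'}(\xi)]\le t/q. \tag{1}
$$

**Centers.** If $p>2$, the *masked* slots of $v$ are those it owns. If $p<2$, they are those it does not own. Coordinates are pairs $(s,\ell)$ of a slot and an element of $\Lambda$, and

$$
c_v(s,\ell)=\begin{cases}
a_v(s)+Mh_v(\ell)&\text{if $s$ is masked for }v,\\
a_v(s)&\text{otherwise.}
\end{cases}
$$

**Radius.** For a pattern $a$, let $x^a(s,\ell)=a(s)$. Fix any tuple $v^0$ and any pattern $a^0$ with which it agrees, and take $w=(x^{a^0}-c_{v^0},\,1)$.

The point $x^a$ lies in the ball of every tuple that agrees with $a$ (Lemma 3). An arbitrary point can exploit the signs of at most $N^C$ tuples, and all the other tuples that it covers agree with one pattern (Lemma 4).

### 3.2 The Euclidean Norm

For $p=2$ the curvature is constant, and masking has no effect. We instead make the attacker maximize the tail probability of a random linear functional. For functions on a finite set, norms and inner products in this construction refer to the uniform probability measure.

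**A subspace.** We convert the formula into a system of equations, each saying that four literals sum to zero (Lemma 5). A literal is a variable or its negative. The number of equations is a power of two.

Let $\Omega$ be the set of pairs (equation, position in $[4]$). An assignment defines a *literal function* on $\Omega$, which lists the values of the literals. Let $V\subseteq\mathbb R^\Omega$ be the space of literal functions of real solutions, and let $P$ be the orthogonal projection onto $V$.

If the formula is satisfiable, then $V$ contains a $\pm1$-valued function. Otherwise $\|Pa\|_2\le\theta\|a\|_4$ for all $a\in\mathbb C^\Omega$, where $\theta\in[1/2,1)$ is an absolute rational constant (Lemma 6).

**A space of kernels.** Put $L=t^t$. Let $K$ be the least integer with $\theta^{2K}\le L^{-4L}$, and let $X=\Omega^K$. Then $|X|\ge4^K\ge L^{4L}$. Define

$$
W=(\operatorname{Sym}^2V)^{\otimes K}\subseteq\mathbb R^{X\times X}.
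$$

Here $\operatorname{Sym}^2V$ consists of the symmetric functions in $V\otimes V$, and the $i$th factor uses the $i$th coordinates of the two arguments. Every $U\in W$ satisfies $U(x,y)=U(y,x)$. Let $\Pi$ be the orthogonal projection onto $W$.

In the satisfiable case, $W$ contains $z\otimes z$ for some $z:X\to\{\pm1\}$. Otherwise every unit vector of $W$ is almost orthogonal to $a\otimes a$ for all $a$ bounded by $1$ (Lemma 7).

**A test at a random scale.** Identify $X$ with a field of characteristic two. A *seed* consists of a scale $j\in[L]$ and four polynomials over $X$ of degree less than $4t$. The set $\mathcal S$ of seeds has size $L|X|^{16t}$.

Given a seed, put $m=L^{4j}$ and evaluate the polynomials at $m$ fixed distinct field elements. The first two polynomials give $x_1,\dots,x_m$ and $y_1,\dots,y_m$. The other two give signs $\sigma_1,\dots,\sigma_m$ and $\tau_1,\dots,\tau_m$, through a fixed nontrivial additive character. For a uniform seed, conditioned on $j$:

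- the four sequences are independent of one another;
- each is $4t$-wise independent with uniform entries;
- $\sigma$ and $-\sigma$ have the same distribution.

For $A:X\times X\to\mathbb R$, the seed $s$ defines

$$
F_s(A)=\frac1m\sum_{i,l=1}^m\sigma_i\tau_l\,A(x_i,y_l).
$$

The value $F_s(z\otimes z)$ is a product of two normalized sign sums. It reaches order $t$ with probability $2^{-O(t)}$ (Lemma 8). In the unsatisfiable case, every unit kernel in $W$ has a much smaller tail (Lemma 9). The random scale defeats kernels that concentrate on a few rows or entries, because each level of concentration helps at only one of the $L$ scales.

**Balls.** The map $U\mapsto U/|X|$ identifies $L^2(X\times X)$ isometrically with standard Euclidean space. Under this identification, let $v_s$ be the rational vector defined by

$$
\langle U,v_s\rangle=\frac{12}{t}F_s(\Pi U).
$$

Put $R=|X|^2$. Since $|F_s(A)|\le m\|A\|_\infty\le m|X|\,\|A\|_2$, we have $\|v_s\|<R$. Let $\eta_s$ be the least positive multiple of $1/(7R)$ with $\|v_s\|^2+\eta_s^2\ge R^2$. The centers are

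$$
c_{s,i}=(v_s,\ \eta_s\mathbf e_{s,i}),\qquad s\in\mathcal S,\quad i\in[4R^2],
$$

where the $\mathbf e_{s,i}$ are standard basis vectors in new coordinates. The radius is $r=R-1/(3R)$, and $w=(r)$.

## 4 Related Work

The closest work is Vartanian et al. (2022), which supplies the model, the connection to ball intersection and the question answered here. Centurion et al. (2023) give additive approximation algorithms for a different attack on $k$NN, in which labels are flipped.

Crama et al. (1995) proved exact NP-hardness of Euclidean ball intersection. Ben-David et al. (2000) proved that the Euclidean densest ball problem is NP-hard to approximate within some fixed constant. Halfspaces are limits of balls, so hardness of satisfying linear inequalities is also relevant. It was studied by Amaldi and Kann (1995), and reaches the factor $2-\varepsilon$ (Feldman et al., 2009; Guruswami and Raghavendra, 2009). That route cannot pass $2$, because some point lies in at least half of any finite family of halfspaces.

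For Hamming balls, Boucher et al. (2012) ruled out an approximation scheme unless ZPP = NP. Our construction raises this to NP-hardness within $n^{1-\varepsilon}$; see the remark in Appendix A.2. Gao et al. (2025) study approximation of the volume of a ball with prescribed coverage. In fixed dimension $d\ge2$, a densest Euclidean ball can be found in $O(n^d)$ time (Petručeņa, 2026).

Several of our tools come from earlier work. Section 3.1 uses conflicts between partial assignments, as in Feige et al. (1996), together with a standard graph product. Its signs are the concatenated Reed–Solomon and Hadamard code, familiar from small-bias constructions (Alon et al., 1992).

Section 3.2 borrows the following ideas.

- Encoding satisfiability by a $\pm1$ function in a subspace follows Guruswami et al. (2016) and Briët et al. (2015).
- The four-literal equations are the 2-out-of-4 constraints used by Aaronson et al. (2009). We analyze them with the rounding of Goemans and Williamson (1995).
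- The projection $\Pi$ is the product test of Harrow and Montanaro (2013), restricted to $V$.
- Lemma 7 adapts the Gaussian embedding and tensoring argument of Bhattiprolu et al. (2018).
- The entry, row and operator norms controlled in Lemma 9 are those in the inequalities of Giné et al. (2000).

Sparse solutions are a known obstacle to hardness over the Euclidean sphere, as Bhattiprolu et al. (2018) explain. Bhattiprolu (2026) uses a list of tests to penalize sparse vectors in a subspace distortion problem. For the related $2\to4$ norm, Barak et al. (2012) obtain superconstant hardness from the Exponential Time Hypothesis. Our test bounds a tail probability and does not bound a moment, so it gives no NP-hardness for that norm.

## 5 Conclusions

Unless P = NP, the best one-point attack on $k$NN has no constant-factor approximation in any $\ell_p$ norm with $1\le p<\infty$. For $p\ne2$, no polynomial improvement on the trivial attack is possible in the worst case.

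Two problems remain open.

1. Is the Euclidean problem NP-hard to approximate within a polynomial factor? Our gap is limited by the number of scales, which is at most logarithmic in the instance size.
2. Both reductions use small relative differences in distance. What is the best approximation factor when the benchmark attack must win each target by a fixed relative margin?

## References

- S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, P. Shor (2009). The power of unentanglement. *Theory of Computing* 5.
- N. Alon, O. Goldreich, J. Håstad, R. Peralta (1992). Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms* 3.
- E. Amaldi, V. Kann (1995). The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science* 147.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy (1998). Proof verification and the hardness of approximation problems. *J. ACM* 45.
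- B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou (2012). Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*.
- S. Ben-David, N. Eiron, H. U. Simon (2000). The computational complexity of densest region detection. *COLT*.
- V. Bhattiprolu (2026). Inapproximability of L1→L2 subspace distortion. arXiv:2611.22531.
- V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, M. Tulsiani (2018). Inapproximability of matrix $p\to q$ norms. arXiv:1802.07425.
- C. Boucher, G. Landau, A. Levy, D. Pritchard, O. Weimann (2012). On approximating string selection problems with outliers. arXiv:1202.2820.
- J. Briët, O. Regev, R. Saket (2015). Tight hardness of the non-commutative Grothendieck problem. *FOCS*.
- D. Ihara Centurion et al. (2023). Geometric algorithms for $k$-NN poisoning. arXiv:2306.12377.
- Y. Crama, P. Hansen, B. Jaumard (1995). Complexity of product positioning and ball intersection problems. *Mathematics of Operations Research* 20.
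- U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy (1996). Interactive proofs and the hardness of approximating cliques. *J. ACM* 43.
- V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami (2009). On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Computing* 39.
- C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan (2025). Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.
- E. Giné, R. Latała, J. Zinn (2000). Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*.
- M. Goemans, D. Williamson (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42.
- V. Guruswami, P. Raghavendra (2009). Hardness of learning halfspaces with noise. *SIAM J. Computing* 39.
- V. Guruswami, P. Raghavendra, R. Saket, Y. Wu (2016). Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms* 12.
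- A. Harrow, A. Montanaro (2013). Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM* 60.
- J. Håstad (1999). Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Mathematica* 182.
- K. Petručeņa (2026). On a unit ball placement problem: covering the most points in fixed dimension. arXiv:2611.41110.
- A. Vartanian, W. Rosenbaum, S. Alfeld (2022). Training-time attacks against $k$-nearest neighbors. arXiv:2208.07272.
- D. Zuckerman (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3.

## Appendix A: Additional Proofs

### A.1 Proof of Lemma 1

Put $\bar p=\lceil p\rceil$ and

$$
\delta=\min\Bigl(1,\min_{i\ne j}\|c_i-c_j\|_\infty\Bigr),\qquad
\zeta=\frac{\delta^{\bar p}}{2\bar p\,\max(1,\|w\|_1)^{\bar p}} .
$$

Then $r^p-(1-\zeta)^pr^p\le p\zeta r^p<\delta^p$.

The targets are the points $(c_i,0)$. For each $i$, the training set has one point labeled $y^-$ at $(c_i,w)$, and $(k-1)/2$ points of each label at $(c_i,(1-\zeta)w)$.

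If $j\ne i$, the $p$th power of the distance from target $i$ to a training point with index $j$ is at least $\delta^p+(1-\zeta)^pr^p>r^p$. Hence the original training points within distance $r$ of target $i$ are exactly its own $k$ points.

If no inserted point is within distance $r$ of the target, the prediction is $y^-$. If some inserted point is at distance less than $r$, then at least $k$ points are at distance less than $r$. Only $(k-1)/2$ of them have label $y^-$, so the prediction is $y^+$.

Inserting $(x,0)$ therefore wins every target $i$ with $\|x-c_i\|_p<r$. Conversely, a point $(x,x')$ within distance $r$ of target $i$ satisfies $\|x-c_i\|_p\le r$. So each inserted point is within distance $r$ of at most $\operatorname{depth}(\mathcal B)$ targets. ∎

### A.2 Proof of Theorem 3

**Lemma 2.** *The largest number of tuples that agree with one pattern is $\alpha(G)^t$.*

*Proof.* A set of tuples agrees with a common pattern exactly when no two of them prescribe opposite signs on a slot. Tuples $v,v'$ prescribe opposite signs somewhere exactly when $v_iv'_i$ is an edge for some $i$. So the condition is that each of the $t$ coordinate projections of the set is independent in $G$. The largest such set has size $\alpha(G)^t$. ∎

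To compute distances, define

$$
\varphi(y)=\frac{|M+y|^p+|M-y|^p}{2}-M^p,\qquad
\psi(y)=\frac{|M+y|^p-|M-y|^p}{2}.
$$

For $h=\pm1$ we have $|y-Mh|^p=M^p+\varphi(y)-h\psi(y)$. The function $\varphi$ is even and convex with $\varphi(0)=0$, so it is nonnegative. By Taylor's theorem, $\varphi(1)=\frac12p(p-1)\xi^{p-2}$ for some $\xi\in[M-1,M+1]$. The choice of $M$ gives

$$
\varphi(1)\ge4Q\quad\text{if }p>2,\qquad\qquad \varphi(1)\le\frac1{4Q}\quad\text{if }p<2. \tag{2}
$$

Let $Q'$ be the number of masked slots, which is the same for all tuples. Then

$$
\frac{\|x-c_v\|_p^p}{|\Lambda|}=Q'M^p+\Phi_v(x)-\Psi_v(x), \tag{3}
$$

where

$$
\begin{aligned}
\Phi_v(x)&=\sum_{s\text{ masked}}\mathbb E_\ell\,\varphi\bigl(x(s,\ell)-a_v(s)\bigr)+\sum_{s\text{ unmasked}}\mathbb E_\ell\,|x(s,\ell)-a_v(s)|^p,\\
\Psi_v(x)&=\sum_{s\text{ masked}}\mathbb E_\ell\,h_v(\ell)\,\psi\bigl(x(s,\ell)-a_v(s)\bigr).
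\end{aligned}
$$

Put $\Phi_0=Q-Q_0$ if $p>2$, and $\Phi_0=(Q-Q_0)\varphi(1)$ if $p<2$.

**Lemma 3.** *The radius satisfies $r^p=|\Lambda|(Q'M^p+\Phi_0)+1$. If $v$ agrees with $a$, then $\|x^a-c_v\|_p<r$.*

*Proof.* Suppose $v$ agrees with $a$. The point $x^a$ does not depend on $\ell$, so $\Psi_v(x^a)=0$ by (1). Owned slots contribute $0$ to $\Phi_v(x^a)$. Every other slot contributes $1$ if $p>2$, and $\varphi(1)$ if $p<2$. By (3), $\|x^a-c_v\|_p^p=|\Lambda|(Q'M^p+\Phi_0)$. This applies in particular to $v^0$ and $a^0$, and both claims follow from the definition of $w$. ∎

**Lemma 4.** *For every point $x$ there is a pattern $a$ such that all but at most $96B^2Q^3$ of the tuples with $\|x-c_v\|_p\le r$ agree with $a$.*

*Proof.* Clip the coordinates of $x$ to $[-M-1,M+1]$. This increases no distance to a center. Let $\bar x(s)=\mathbb E_\ell\,x(s,\ell)$, and let $a(s)$ be the sign of $\bar x(s)$, taken to be $+1$ at zero.

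For a slot $s$ and a value $u\in\{-1,0,1\}$, the function $f(\ell)=\psi(x(s,\ell)-u)$ is bounded in absolute value by $B$. Let $S$ be the set of tuples with $|\mathbb E\,h_vf|>1/(4Q)$. If $S$ is nonempty, then for suitable signs, Cauchy–Schwarz and (1) give

$$
\frac{|S|}{4Q}<\mathbb E\Bigl[f\sum_{v\in S}\pm h_v\Bigr]\le B\sqrt{|S|+|S|^2t/q}.
$$

Since $t/q\le1/(32B^2Q^2)$, it follows that $|S|<32B^2Q^2$. Call a tuple *exceptional* if it belongs to one of these $3Q$ sets. There are at most $96B^2Q^3$ exceptional tuples.

Let $v$ be a tuple that is not exceptional and satisfies $\|x-c_v\|_p\le r$. Then $|\Psi_v(x)|\le1/4$. By (3) and Lemma 3,

$$
\Phi_v(x)\le\Phi_0+\frac1{|\Lambda|}+\frac14\le\Phi_0+\frac12 .
$$

Let $\chi$ be the function that $\Phi_v$ applies to owned slots. Thus $\chi=\varphi$ if $p>2$, and $\chi(y)=|y|^p$ if $p<2$. In both cases (2) gives $\Phi_0+\frac12<\chi(1)$. All terms of $\Phi_v$ are nonnegative, so Jensen's inequality gives, for each slot $s$ owned by $v$,

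$$
\chi\bigl(\bar x(s)-a_v(s)\bigr)\le\Phi_v(x)<\chi(1).
$$

As $\chi$ is even and convex, $|\bar x(s)-a_v(s)|<1$. Hence $a(s)=a_v(s)$. ∎

*Proof of Theorem 3.* The centers are distinct: averaging $c_v$ over $\ell$ gives $a_v$, whose support determines $v$ when $N\ge3$. Lemmas 2–4 give

$$
\alpha(G)^t\le\operatorname{depth}^\circ(\mathcal B)\le\operatorname{depth}(\mathcal B)\le\alpha(G)^t+96B^2Q^3 .
$$

Since $t\le N$, we have $Q\le N^3$. So the additive term and the total dimension $2Q|\Lambda|+1$ are both at most $N^C$, for a constant $C$ that depends only on $p$. All coordinates are integers of polynomial size, and the construction takes polynomial time for fixed $t$. ∎

*Remark.* For $p=1$ we may take $M=1$, since then $\varphi(1)=0$ and (2) still holds. All centers and all points $x^a$ are then $\pm1$ vectors. With the parameters of Appendix A.4, this shows that the binary Close to Most Strings problem is NP-hard to approximate within $n^{1-\varepsilon}$. That problem asks for a Hamming ball of given radius containing the most of $n$ input strings.

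### A.3 Proof of Theorem 4

**Lemma 5.** *There are a constant $\gamma>0$ and a polynomial-time map from 3-CNF formulas to systems of equations $\ell_1+\ell_2+\ell_3+\ell_4=0$ in literals, with the number of equations a power of two, such that the following holds. A satisfiable formula gives a system with a $\pm1$ solution. For an unsatisfiable formula, every $\pm1$ assignment violates at least a $\gamma$ fraction of the equations.*

*Proof.* Apply the PCP theorem, repeating literals if necessary so that each clause has three. Replace each clause $x\vee y\vee z$ by three constraints, with fresh variables $u_1,\dots,u_4$. They say that exactly one literal is true in each of

$$
(\neg x,u_1,u_2),\qquad(u_2,y,u_3),\qquad(u_3,u_4,\neg z).
$$

The fresh variables can be set to satisfy all three exactly when the clause is true.

Represent true by $+1$, and add one global variable $u_0$. Write each constraint as $\ell_1+\ell_2+\ell_3+u_0=0$. Negating all variables preserves each equation, so we may assume $u_0=1$, and then the equation expresses the constraint. Finally, duplicate some equations once to reach a power of two. The lemma holds with $\gamma=\gamma_0/6$. ∎

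**Lemma 6.** *There is an absolute rational constant $\theta\in[1/2,1)$ such that, if the formula is unsatisfiable, then $\|Pa\|_2\le\theta\|a\|_4$ for all $a\in\mathbb C^\Omega$.*

*Proof.* The space $V+iV$ consists of the literal functions of complex solutions. Let $f$ belong to it, with $\|f\|_2=1$ and $\|f\|_1=1-\delta$. We first bound $\delta$ from below.

Replace each variable by its phase, using $1$ for the value $0$. The resulting literal function $\omega$ has modulus one, and

$$
\|f-\omega\|_2^2=\mathbb E(|f|-1)^2=2\delta .
$$

For an equation $e$ whose literals have phases $\omega_1,\dots,\omega_4$, put $\epsilon_e=|\omega_1+\dots+\omega_4|$. Since $f$ satisfies every equation, $\mathbb E_e\,\epsilon_e\le4\|f-\omega\|_1\le4\sqrt{2\delta}$.

Complex numbers of modulus one satisfy

$$
(\omega_1+\omega_2)(\omega_1+\omega_3)(\omega_2+\omega_3)=\omega_1\omega_2\omega_3\bigl(|\omega_1+\omega_2+\omega_3|^2-1\bigr).
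$$

The number $|\omega_1+\omega_2+\omega_3|$ is at most $3$ and is within $\epsilon_e$ of $1$. So the right side has modulus at most $4\epsilon_e$. Hence some pair of the four phases has a sum of modulus at most $(4\epsilon_e)^{1/3}$. The complementary pair has a sum of modulus at most $(4\epsilon_e)^{1/3}+\epsilon_e$.

Rotate all phases by one uniformly random angle, and round each variable to the sign of its real part. Two literals with phases $\omega',\omega''$ receive equal signs with probability

$$
\frac{\angle(\omega',-\omega'')}{\pi}\le\frac{|\omega'+\omega''|}{2}.
$$

An equation holds if both of its pairs receive opposite signs. By Lemma 5 and concavity,

$$
\gamma\le\mathbb E_e\Bigl[(4\epsilon_e)^{1/3}+\frac{\epsilon_e}2\Bigr]\le\bigl(16\sqrt{2\delta}\bigr)^{1/3}+2\sqrt{2\delta}.
$$

Therefore $\delta\ge\delta_0$ for an absolute constant $\delta_0\in(0,1)$.

Choose a rational $\theta\in[1/2,1)$ with $\theta^2\ge1-\delta_0$. Hölder's inequality gives $\|f\|_{4/3}\le(\|f\|_1\|f\|_2)^{1/2}\le\theta\|f\|_2$ for all $f\in V+iV$. Finally,

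$$
\|Pa\|_2^2=\langle a,Pa\rangle\le\|a\|_4\|Pa\|_{4/3}\le\theta\|a\|_4\|Pa\|_2 . \qquad∎
$$

**Lemma 7.** *If the formula is satisfiable, then $z\otimes z\in W$ for some $z:X\to\{\pm1\}$. Otherwise, for all $U\in W$ and $a:X\to\mathbb R$,*

$$
|\langle U,a\otimes a\rangle|\le\theta^{2K}\|U\|_2\|a\|_4^2 .
$$

*Proof.* In the satisfiable case take $z=f^{\otimes K}$, where $f\in V$ is $\pm1$-valued.

In the other case, let $(e_i)$ be a real orthonormal basis of $V$. Let $(g_i)$ be independent standard complex Gaussians, so that $\mathbb E|g_i|^2=1$. For $a\in\mathbb C^\Omega$, put $\Gamma a=\sum_i\langle a,e_i\rangle g_i$. This is a complex Gaussian of variance $\|Pa\|_2^2$. By Lemma 6,

$$
\mathbb E|\Gamma a|^4=2\|Pa\|_2^4\le2\theta^4\|a\|_4^4 .
$$

Now let $a$ be a real function on $X=\Omega^K$. Apply $\Gamma$ to its $K$ variables one at a time, with fresh Gaussians each time. At each step, use the last inequality with all other variables fixed, and then integrate over them. This gives

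$$
\mathbb E|\Gamma^{\otimes K}a|^4\le(2\theta^4)^K\|a\|_4^4 .
$$

The array $\mathbb E[g_ig_j\bar g_{i'}\bar g_{j'}]=\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}$ is the matrix of twice the projection of $V\otimes V$ onto $\operatorname{Sym}^2V$. Expanding the fourth moment therefore gives

$$
\mathbb E|\Gamma^{\otimes K}a|^4=2^K\langle a\otimes a,\Pi(a\otimes a)\rangle=2^K\|\Pi(a\otimes a)\|_2^2 .
$$

Thus $\|\Pi(a\otimes a)\|_2\le\theta^{2K}\|a\|_4^2$. Since $\langle U,a\otimes a\rangle=\langle U,\Pi(a\otimes a)\rangle$, Cauchy–Schwarz finishes the proof. ∎

In the next two lemmas, $F$ denotes $F_s$ for a uniformly random seed $s$.

**Lemma 8.** *For every $z:X\to\{\pm1\}$, we have $\Pr[F(z\otimes z)\ge t/12]\ge2^{-19t}$.*

*Proof.* Condition on $j$ and on the sequences $(x_i)$ and $(y_l)$. Then $F(z\otimes z)=YY'$, where

$$
Y=m^{-1/2}\sum_i\sigma_iz(x_i),\qquad Y'=m^{-1/2}\sum_l\tau_lz(y_l)
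$$

are independent. Their moments up to order $4t$ are those of a normalized sum of $m$ independent signs. Count only the terms in which $t$ indices each appear twice, and use $m\ge2t$. This gives

$$
\mathbb EY^{2t}\ge(2t-1)!!\,\frac{m(m-1)\cdots(m-t+1)}{m^t}\ge\frac{t!}{2^t}\ge\Bigl(\frac t{2e}\Bigr)^t .
$$

Comparison with Gaussian moments gives $\mathbb EY^{4t}\le(4t-1)!!\le(2t)^{2t}$. By the Paley–Zygmund inequality,

$$
\Pr\bigl[Y^{2t}\ge\tfrac12\mathbb EY^{2t}\bigr]\ge\tfrac14(4e)^{-2t}\ge2^{-9t}.
$$

On this event, $Y^2\ge t/(4e)\ge t/12$. The same holds for $Y'$, so $|YY'|\ge t/12$ with probability at least $2^{-18t}$. The distribution of $YY'$ is symmetric, which proves the lemma. ∎

**Lemma 9.** *If the formula is unsatisfiable, then every $U\in W$ with $\|U\|_2\le1$ satisfies*

$$
\Pr[|F(U)|\ge t/24]\le2^{11t}/L .
$$

*Proof.* Put $\nu(x)=\mathbb E_yU(x,y)^2$, so that $\mathbb E\nu\le1$. For $1\le j\le L+1$, set $\rho_j=L^{4j-3}$ and $\kappa_j=L^{4j-1}$, and define the symmetric kernel

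$$
U_j(x,y)=U(x,y)\,\mathbf 1\bigl[\nu(x)\le\rho_j,\ \nu(y)\le\rho_j,\ |U(x,y)|\le\kappa_j\bigr].
$$

At scale $j$, where $m=L^{4j}$, we split $U$ into a heavy, a middle and a light part:

$$
U=(U-U_{j+1})+(U_{j+1}-U_j)+U_j .
$$

*Step 1: the heavy part is rarely sampled.* Markov's inequality and a union bound over the sampled rows, columns and entries give

$$
\Pr[F(U-U_{j+1})\ne0\mid j]\le\frac{2m}{\rho_{j+1}}+\frac{m^2}{\kappa_{j+1}^2}\le\frac3L. \tag{4}
$$

*Step 2: the middle part is small at most scales.* For every kernel $A$, orthogonality of the products $\sigma_i\tau_l$ gives $\mathbb E[F(A)^2\mid j]=\|A\|_2^2$. The kernels $U_{j+1}-U_j$ are restrictions of $U$ to disjoint sets. Averaging over $j$, we get

$$
\Pr[|F(U_{j+1}-U_j)|\ge1]\le\frac1L\sum_{j=1}^L\|U_{j+1}-U_j\|_2^2\le\frac1L. \tag{5}
$$

*Step 3: the light part has small eigenvalues.* Fix $j$, and write $A=U_j$, $\rho=\rho_j$ and $\kappa=\kappa_j$. We may assume $A\ne0$. View $A$ as the operator $(Aa)(x)=\mathbb E_yA(x,y)a(y)$. Let $\lambda>0$ be the largest absolute value of an eigenvalue, and let $a$ be a corresponding eigenfunction with $\|a\|_2=1$.

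The eigenvalue equation shows that $a$ vanishes where $\nu>\rho$. With Cauchy–Schwarz, it also gives $\|a\|_\infty\le\sqrt\rho/\lambda$. On the support of $a\otimes a$, the kernels $U$ and $A$ differ only where $|U|>\kappa$, and $\mathbb E\bigl[|U|\,\mathbf 1_{|U|>\kappa}\bigr]\le1/\kappa$. By Lemma 7 and the bound $\theta^{2K}\le L^{-4L}\le1/\kappa$,

$$
\lambda=|\langle A,a\otimes a\rangle|\le\Bigl(\theta^{2K}+\frac1\kappa\Bigr)\|a\|_\infty^2\le\frac{2\rho}{\kappa\lambda^2}.
$$

Thus $\lambda^3\le2L^{-2}$, which gives $\lambda^2\le1/L$. Consequently,

$$
\mathbb E\bigl[A(x,y)A(x',y)A(x,y')A(x',y')\bigr]=\operatorname{tr}A^4\le\lambda^2\|A\|_2^2\le\frac1L. \tag{6}
$$

The truncation also gives

$$
\mathbb E_x\bigl(\mathbb E_yA(x,y)^2\bigr)^2\le\rho,\qquad\mathbb E_{x,y}A(x,y)^4\le\kappa^2. \tag{7}
$$

*Step 4: the conditional variance of the light part is bounded.* Keep $j$ fixed. Write $F(A)=\sum_l\tau_l\beta_l$, where $\beta_l=m^{-1}\sum_i\sigma_iA(x_i,y_l)$. Then $\sum_l\beta_l^2=Z_0+Z_1$, where

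$$
Z_0=\frac1{m^2}\sum_{i,l}A(x_i,y_l)^2,\qquad
Z_1=\sum_{i\ne i'}\sigma_i\sigma_{i'}G_{ii'},\qquad
G_{ii'}=\frac1{m^2}\sum_lA(x_i,y_l)A(x_{i'},y_l).
$$

We have $\mathbb EZ_0\le1$. Two summands of $Z_0$ that share neither index are independent. At most $2m^3$ ordered pairs of summands share exactly one index, and $m^2$ share both. By (7),

$$
\operatorname{Var}Z_0\le\frac{2\rho}m+\frac{\kappa^2}{m^2}=2L^{-3}+L^{-2}\le\frac1L .
$$

For $i\ne i'$, expand $G_{ii'}^2$ as a sum over $l$ and $l'$. Use (6) when $l\ne l'$ and (7) when $l=l'$. This gives $\mathbb EG_{ii'}^2\le1/(Lm^2)+\rho/m^3$. Four-wise independence of $\sigma$ then gives

$$
\mathbb EZ_1^2=2\sum_{i\ne i'}\mathbb EG_{ii'}^2\le\frac2L+\frac{2\rho}m\le\frac3L .
$$

By Chebyshev's inequality,

$$
\Pr\Bigl[\sum_l\beta_l^2>3\Bigm| j\Bigr]\le\frac4L. \tag{8}
$$

*Step 5: the tail of the light part.* Condition on $j$, $(x_i)$, $(y_l)$ and $\sigma$, and suppose $\sum_l\beta_l^2\le3$. Since $\tau$ is $2t$-wise independent,

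$$
\mathbb E_\tau F(A)^{2t}\le(2t-1)!!\,3^t\le(3t)^t .
$$

By Markov's inequality,

$$
\Pr_\tau[|F(A)|\ge t/25]\le(1875/t)^t=1875^t/L. \tag{9}
$$

Since $t\ge600$, we have $t/25+1\le t/24$. So $|F(U)|<t/24$ outside the events in (4), (5), (8) and (9). Their total probability is at most $(8+1875^t)/L\le2^{11t}/L$. ∎

*Proof of Theorem 4.* The definitions of $\eta_s$ and $r$ give

$$
0<\eta_s\le R,\qquad R^2\le\|c_{s,i}\|^2\le R^2+\tfrac27,\qquad R^2-\tfrac23<r^2\le R^2-\tfrac12 .
$$

In particular, the $n=4R^2|\mathcal S|$ centers are distinct.

Suppose the formula is satisfiable, and let $U=z\otimes z\in W$ be the unit vector from Lemma 7. By Lemma 8, $\langle U,v_s\rangle\ge1$ for at least a $2^{-19t}$ fraction of the seeds. For each such seed and every $i$,

$$
\|(U,0)-c_{s,i}\|^2\le1-2+R^2+\tfrac27=R^2-\tfrac57<r^2 .
$$

Hence $\operatorname{depth}^\circ(\mathcal B)\ge2^{-19t}n$.

Suppose the formula is unsatisfiable, and fix any point $(U,u)$. If it is within distance $r$ of $c_{s,i}$, then

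$$
2\langle U,v_s\rangle+2\eta_su_{s,i}\ge\|U\|^2+\|u\|^2+\tfrac12 .
$$

So at least one of the following holds.

- $2\langle U,v_s\rangle\ge\|U\|^2+\frac14\ge\|U\|$. Then $U\ne0$ and $F_s(\Pi U/\|U\|)\ge t/24$. By Lemma 9, this accounts for at most $2^{11t}n/L$ centers.
- $2\eta_su_{s,i}\ge\|u\|^2+\frac14\ge\|u\|$. Then $u\ne0$ and $u_{s,i}^2\ge\|u\|^2/(4R^2)$. This accounts for at most $4R^2\le n/L$ centers.

Hence $\operatorname{depth}(\mathcal B)\le2^{12t}n/L=2^{12t}t^{-t}n$.

Finally, $n=4L|X|^{16t+4}$, $|\Omega|=N^{O(1)}$ and $K=O(L\log L)$. So $\log n=O(t^{t+3}\log N)$. The projection $\Pi$ and the vectors $v_s$ are computed by rational linear algebra, and the whole construction takes time $\operatorname{poly}(N,n)$. ∎

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $\delta=\varepsilon/2$ in the hardness result for independent set, and take $t=\lceil C/\delta\rceil$ in Theorem 3. Then apply Lemma 1. The instance has $n=N^t$ targets and dimension at most $N^C\le n^\delta$.

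If $\alpha(G)\ge N^{1-\delta}$, one inserted point has score at least $n^{1-\delta}$. If $\alpha(G)\le N^\delta$, then $\mathrm{OPT}\le2bn^\delta\le n^\varepsilon$ for all large $N$. ∎

*Proof of Theorem 2.* Apply Theorem 4 and Lemma 1. The ratio between the resulting bounds on $\mathrm{OPT}$ in the two cases is

$$
\frac1b\Bigl(\frac t{2^{31}}\Bigr)^t .
$$

For constant $t$ the reduction takes polynomial time, and this ratio exceeds any given constant once $t$ is large. This proves the first claim.

For the second, assume $\varepsilon<1$ and put $c=\lceil2/\varepsilon\rceil$. Let $t\ge600$ be least with $L=t^t\ge(\log N)^c$. Then $L=(\log N)^{O(1)}$, so the reduction takes quasi-polynomial time. As $N\to\infty$, both $t^3$ and $2^{31t}$ are $L^{o(1)}$. The ratio is therefore $L^{1-o(1)}$, while $\log n\le L^{1+1/c+o(1)}$. Since $(1-\varepsilon)(1+1/c)<1$, the ratio exceeds $(\log n)^{1-\varepsilon}$ for large $N$. A polynomial-time approximation within this factor would decide 3-SAT in time $2^{(\log N)^{O(1)}}$. ∎

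Both theorems also apply to algorithms that return a rational attack instead of a number. For $p=2$, the number of closed balls covered by the attack can be computed exactly. For $p\ne2$, one computes the pattern of Lemma 4 from each inserted point and counts the tuples that agree with it.
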